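# Identification of Treatment Effects with Three Observations per Instrument Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variable methods identify treatment effects under multidimensional heterogeneity when the instrument takes enough values. They also presume that the first stage can be learned at each value. We study triangular models in which each instrument value is shared by a fixed number of units, so that the first stage is an infinite-dimensional incidental parameter. We show that three observations per instrument value identify everything about the outcome equation that unlimited observations would. With a continuous treatment, they identify the joint distribution of the outcome, the treatment and the control variable. The only added requirement is a relative completeness condition. It holds, for example, in the normal random coefficients model with an endogenous treatment and an arbitrary first stage. With four observations, the observed distribution reveals whether the condition holds. With two, even the sign of the average treatment effect can be unidentified. A higher-order version of the condition is necessary and sufficient for some bounded number of observations to replace knowledge of the first stage. These results hold although the distribution of the first stage is in general unidentified. We also give a consistent estimator.

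**Keywords:** Identification; Control variable; Many instruments; Incidental parameters; Heterogeneous coefficients; Completeness; Judge designs.

## 1. Introduction

Individuals respond to a treatment in different ways, and their responses are often related to how much treatment they receive. Triangular models allow for both features. In these models an individual's rank in the distribution of the treatment given the instrument is a control variable, whatever the dimension of the heterogeneity (Imbens and Newey, 2009).

Flexibility in the outcome equation has to be paid for with instrument values. Nonparametric identification of average effects uses a full support condition, which finitely many values cannot deliver when the treatment is continuous. Florens, Heckman, Meghir and Vytlacil (2008) and Masten and Torgovitsky (2016) restrict the outcome equation instead. Newey and Stouli (2018), henceforth NS, unify such restrictions and show that a model with $J$ heterogeneous coefficients needs at least $J$ instrument values. Binary instruments can suffice in other nonparametric models, but under scalar heterogeneity (Torgovitsky, 2015; D'Haultfœuille and Février, 2015) or restrictions on the copula (Chernozhukov, Fernández-Val, Han and Wüthrich, 2024).

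Instruments with many values are common. Judges set sentence lengths, physicians set doses, and loan officers set credit limits. But each value is then observed only a limited number of times. The results above take the distribution of the treatment at every instrument value as known. When the number of units per value is bounded, that distribution is an incidental parameter in the sense of Neyman and Scott (1948), and the control variable cannot in general be estimated consistently.

For linear models this is the many instruments problem of Bekker (1994). Leave-one-out methods solve it (Angrist, Imbens and Krueger, 1999), and with heterogeneous effects they deliver weighted averages of those effects (see Yap, 2024). For nonlinear control variable models, Hahn and Hausman (2021) show that sample splitting can leave a bias. Cattaneo, Jansson and Ma (2019) correct two-step estimators when the number of instruments is at most of the order of the square root of the sample size, so that the number of units per value grows. Functional differencing (Bonhomme, 2012) removes incidental parameters from a parametric likelihood. To our knowledge, no existing result identifies the average structural function with unrestricted heterogeneity, an unrestricted first stage and a bounded number of units per instrument value.

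Our first and main contribution is such a result. Under a relative completeness condition, the identified set for the outcome equation is the same with three observations per instrument value as with infinitely many. The treatment can be continuous, discrete or mixed. The identification results of Imbens and Newey (2009) and NS for triangular models therefore survive without an estimable control variable. Three observations also suffice for any number of continuous treatments.

Second, we characterize when a bounded number of observations is enough. Relative completeness of some finite order is necessary and sufficient. We give primitive conditions that involve only the outcome equation.

Third, we show that the counts are exact. Three observations cannot be reduced to two, even in the linear random coefficients model. A fourth observation is needed, and is enough, to rule out alternatives that violate the completeness condition.

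Fourth, we turn the argument into a consistent estimator.

The closest earlier arguments concern latent variables with three conditionally independent measurements: Kruskal (1977), Hu (2008), Hu and Schennach (2008), and Allman, Matias and Rhodes (2009). Vandermeulen and Scott (2019) show that finite mixtures with linearly independent components are identified from groups of three, and are unique among all finite mixtures from groups of four. We borrow from this literature the use of two measurements to construct an inner product and a third to construct an operator.

Those results recover the distribution of the latent variable, and they require the measurements to be complete for it. Here the latent variable is an entire distribution function, and we show that its distribution is in general not identified at any group size. The new step is to show that the triangular structure singles out a subspace on which the operator can be iterated, and that this subspace is all that treatment effects require.

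Section 2 sets out the model and Section 3 gives the main results. Section 4 examines relative completeness, and Section 5 shows what small groups cannot identify. Sections 6 and 7 treat testability and estimation, and Section 8 concludes. The Appendix contains the proofs.

## 2. Modeling framework

### 2.1. Triangular models with many instrument values

The data consist of $N$ independent and identically distributed groups. A group contains $T$ units that share a value $Z$ of the instrument, such as $T$ cases assigned to one judge. We hold $T$ fixed. For each unit we observe the group to which it belongs and $W_t=(Y_t,X_t)$, where $X_t$ is a scalar treatment and $Y_t$ is an outcome, possibly a vector.

**Assumption 1.** For $t=1,\dots,T$,
$$Y_t=g(X_t,\varepsilon_t),\qquad X_t=h(Z,V_t),$$
where $v\mapsto h(Z,v)$ is nondecreasing and $V_t$ is uniform on $(0,1)$. The pairs $(\varepsilon_t,V_t)$ are independent and identically distributed, and independent of $Z$.

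We maintain this assumption throughout. The functions $g$ and $h$ are unknown, and $\varepsilon_t$ has unrestricted dimension and unrestricted dependence on $V_t$. We drop the subscript $t$ when one unit is involved.

The instrument matters only through the *first stage* $F(x)=\Pr(X\le x\mid Z)$, a random cumulative distribution function (CDF) that we do not observe. Let $\Pi$ be its distribution, and let $F^{-1}(v)=\inf\{x:F(x)\ge v\}$. Then $X=F^{-1}(V)$ almost surely, and $F^{-1}(v)\le x$ if and only if $v\le F(x)$. We call the treatment *continuous* if $F$ is continuous with probability one. In that case $V=F(X)$ is the usual control variable.

The outcome equation matters only through the *outcome kernel* $\kappa(\cdot\mid x,v)$, the distribution of $g(x,\varepsilon)$ given $V=v$. The distribution of $Y$ given $(X,V,F)$ is $\kappa(\cdot\mid X,V)$. A *structure* is a pair $S=(\Pi,\kappa)$. We write $P_T(S)$ for the implied distribution of $(W_1,\dots,W_T)$, which is what the data reveal as $N\to\infty$.

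Two kernels are *equivalent under $\Pi$* if, for $\Pi$-almost every $F$, they imply the same distribution of $W$ given $F$. This is the usual notion of observational equivalence, which applies when there are unlimited observations at each instrument value. It is our benchmark.

### 2.2. Control regressions and the average structural function

For scalar $Y$, the control regression function (CRF) and the average structural function (ASF) of Blundell and Powell (2003) are
$$m(x,v)=\int y\,\kappa(dy\mid x,v),\qquad \mu(x)=E[g(x,\varepsilon)]=\int_0^1 m(x,v)\,dv .$$
NS study two classes of CRFs:
$$m(x,v)=p(x)'q_0(v),\quad p\text{ known},\ q_0\text{ unknown}; \tag{2.1}$$
$$m(x,v)=p_0(x)'q(v),\quad q\text{ known},\ p_0\text{ unknown}. \tag{2.2}$$
The first contains the heterogeneous coefficients model $Y=p(X)'\beta(\varepsilon)$, with $q_0(v)=E[\beta(\varepsilon)\mid V=v]$. When we use these models we assume that the means and second moment matrices involved exist.

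### 2.3. Ranks within a group

With a continuous treatment, $\Pr(X_2\le X_1\mid W_1,F)=V_1$. Hence, for integrable $b$,
$$E\Big[b(W_1)\prod_{t=2}^{k+1}1(X_t\le X_1)\Big]=E[b(W)V^k],\qquad k\le T-1. \tag{2.3}$$
Ranks within a group thus reveal finitely many moments of the control variable. This is enough for (2.2) when $q$ is a polynomial of low degree. An unknown $q_0$ in (2.1), or an unrestricted CRF, calls for moments of every order. Formula (2.3) therefore suggests that group sizes must grow without bound. We show next that they need not.

## 3. Identification

The following condition is indexed by an integer $r\ge1$. The leading case is $r=1$.

**Assumption 2($r$)** (Relative completeness)**.** For every $\xi(F)$ with finite variance,
$$E[\xi(F)\mid W_1,\dots,W_r]=0\quad\text{implies}\quad E[\xi(F)\mid X,V]=0 .$$

For $r=1$, the condition says that a feature of the instrument that can be predicted from the treatment and the control can also be predicted, to some extent, from the treatment and the outcome. It does not require $\xi(F)=0$. Since $E[\xi(F)\mid Y,X]=E[E[\xi(F)\mid X,V]\mid Y,X]$, it follows from completeness of the outcome for the scalar $V$:
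$$E[\psi(X,V)\mid Y,X]=0\ \text{ and }\ E[\psi(X,V)^2]<\infty\quad\text{imply}\quad \psi(X,V)=0. \tag{3.1}$$
Conditions of this kind are familiar from Newey and Powell (2003) and Andrews (2017).

**Theorem 1.** *Let $S=(\Pi,\kappa)$ satisfy Assumption 2($r$), and let $\tilde S=(\tilde\Pi,\tilde\kappa)$ be another structure. Suppose that either*

*(a) $\tilde S$ satisfies Assumption 2($r$) and $P_{2r+1}(\tilde S)=P_{2r+1}(S)$, or*

*(b) $P_{2r+2}(\tilde S)=P_{2r+2}(S)$.*

*Then:*

*(i) $(X,V)$ has the same distribution under $S$ and $\tilde S$;*

*(ii) $\kappa$ and $\tilde\kappa$ are equivalent under $\Pi$ and under $\tilde\Pi$;*

*(iii) if the treatment is continuous under $S$, then $(Y,X,V)$ has the same distribution under $S$ and $\tilde S$.*

For $r=1$, case (a) uses three observations per instrument value. Case (b) uses four and places no restriction on the alternative structure. Neither case requires smoothness or a parametric form.

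The argument for $r=1$ runs as follows. Any statistic $a(W)$ is an unbiased measurement of the group characteristic $E[a(W)\mid F]$. Let $H$ be the closed linear span of these characteristics in $L^2(\Pi)$. Two units reveal inner products in $H$. A third reveals inner products weighted by $F(x)$, because
$$E[a(W_1)b(W_2)1(X_3\le x)]=E\big[E[a(W)\mid F]\,E[b(W)\mid F]\,F(x)\big].$$
So we know the operation of multiplying by $F(x)$ and projecting back onto $H$. The projection generally loses information. However, the triangular structure gives
$$F(x)^k=\int_0^{F(x)}kv^{k-1}\,dv=E\big[k\,1(X\le x)V^{k-1}\mid F\big], \tag{3.2}$$
and Assumption 2(1) places the right side in $H$. If we start from the constant function, the projection therefore loses nothing at any step. The same three units can be used repeatedly to reach $F(x),F(x)^2,F(x)^3$, and so on, whereas (2.3) uses a new unit for each power.

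**Corollary 1.** *Suppose that Assumption 2($r$) holds and is maintained, and that $T\ge2r+1$. The identified set for $\kappa$ is the set of kernels equivalent to it under $\Pi$, as it is with unlimited observations per instrument value. With a continuous treatment:*

*(i) in model (2.1), the ASF is identified if $E[p(X)p(X)'\mid V]$ is nonsingular with probability one;*

*(ii) in model (2.2), the ASF is identified at almost every treatment value if $E[q(V)]$ lies in the range of $E[q(V)q(V)'\mid X]$ with probability one;*

*(iii) with no restriction on $g$, the distribution of $g(x,\varepsilon)$ is identified at almost every treatment value under full support, meaning that the product of the marginal distributions of $X$ and $V$ is absolutely continuous with respect to their joint distribution.*

*If $T\ge 2r+2$, these conclusions hold without imposing Assumption 2($r$) on alternative structures.*

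Parts (i) and (ii) use exactly the conditions of NS. Part (iii) is the result of Imbens and Newey (2009), and covers average and quantile effects. Theorem 1(i) shows that whether these conditions hold is itself identified. For binary, ordered or censored treatments, the first statement of the corollary shows that sharp bounds on functionals of $\kappa$ are also unaffected by the small group size.

**Remark 1.** Full support has to be assumed separately in part (iii). Contrary to Theorem 6 of NS, it does not follow from conditional nonsingularity in every dimension. Let $X=Z+V$ with $Z$ uniform on $(0,1)$, and let $p$ consist of the first $J$ orthonormal polynomials in $X$. Conditional nonsingularity holds for every $J$, but $\Pr(X<1/2\mid V)=0$ when $V>1/2$.

The number of observations needed does not increase with the number of treatments. Suppose that $X$ has $d$ components $X_{(j)}=h_j(Z,V_{(j)})$, each strictly increasing in a uniform $V_{(j)}$. Let $V=(V_{(1)},\dots,V_{(d)})$ have an unknown density that is positive on $(0,1)^d$, and include that density in the structure. Let $F=(F_1,\dots,F_d)$ collect the CDFs of the components given $Z$.

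**Theorem 2.** *In the model with $d$ treatments, the hypotheses of Theorem 1 imply that $(Y,X,V)$ has the same distribution under $S$ and $\tilde S$.*

## 4. Discussion of relative completeness

### 4.1. Sufficient conditions

Relative completeness can be guaranteed by the outcome equation alone. Suppose that the control variable affects the outcome through a finite-dimensional index:
$$\kappa(\cdot\mid x,v)=\Gamma(\cdot\mid x,\nu(x,v)). \tag{4.1}$$
Neither $\Gamma$ nor $\nu$ needs to be known, and $\nu(x,v)=v$ is allowed.

**Theorem 3.** *Suppose that (4.1) holds and that, for almost every treatment value $x$:*

*(a) no nonzero finite signed measure $\sigma$ satisfies $\int\Gamma(\cdot\mid x,u)\,\sigma(du)=0$;*

*(b) the map $v\mapsto\nu(x,v)$ takes each value at most $r$ times.*

*If $r=1$, or if the treatment is continuous, then Assumption 2($r$) holds.*

**Example 1.** Let $Y=p(X)'\beta$ with $\beta=q_0(V)+e$. Suppose that $e$ has mean zero, is independent of $V$, and has a moment generating function near the origin. Take the index to be the CRF. The characteristic function of $p(x)'e$ is analytic, so its real zeros are isolated, and (a) follows by taking Fourier transforms.

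Three observations therefore suffice if the CRF is strictly monotone in the control. With a continuous treatment, $2r+1$ suffice if it has at most $r$ strictly monotone pieces. In particular, let $Y=\beta_0+\beta_1X$ with $X$ continuous and $(\beta_0,\beta_1,\Phi^{-1}(V))$ jointly normal. Assumption 2(1) holds for every distribution of continuous first stages, as soon as one coefficient is correlated with $\Phi^{-1}(V)$.

**Example 2.** Let $Y$ be Poisson with unknown mean $\nu(X,V)$ given $(X,V)$. If $\int e^{-u}u^j\sigma(du)=0$ for all $j$, then the Laplace transform of $\sigma$ has all derivatives equal to zero at one, so $\sigma=0$. Assumption 2(1) holds if $\nu$ is strictly monotone in the control.

A binary outcome cannot satisfy (3.1) when $V$ takes more than two values given $X$. Other outcomes that obey Assumption 1 can then be included in $Y$.

### 4.2. Necessity

The next result shows that Assumption 2 describes exactly when bounded groups can replace knowledge of the first stage.

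**Theorem 4.** *Fix a kernel $\kappa$ and a measurable set $\mathcal F$ of first stages. The following are equivalent.*

*(a) For some $r$, the structure $(\Pi,\kappa)$ satisfies Assumption 2($r$) for every $\Pi$ on $\mathcal F$.*

*(b) For some $T$ and every $\Pi$ on $\mathcal F$, each structure $\tilde S$ with $P_T(\tilde S)=P_T(\Pi,\kappa)$ satisfies conclusions (i) and (ii) of Theorem 1.*

*(c) For some $T$, any two distributions $\Pi$ on $\mathcal F$ with the same $P_T(\Pi,\kappa)$ imply the same distribution of $(X,V)$.*

*Given (a), we can take $T=2r+2$ in (b). Given (c), we can take $r=T$ in (a).*

Statement (c) concerns a researcher who knows the outcome equation and wants only the distribution of the treatment and the control. If $T$ observations suffice for that researcher, then $2T+2$ suffice for one who knows neither equation. The theorem concerns recovery of the control variable model as a whole. Particular effects may be identified under weaker conditions, as with constant effects or a polynomial $q$.

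## 5. Limits of identification in small groups

Both counts in Theorem 1 are the smallest possible, for every $r$.

**Theorem 5.** *Let $r\ge1$.*

*(i) There are two structures with a continuous treatment and*
$$Y=\beta_0+\beta_1X+\dots+\beta_rX^r,$$
*with bounded random coefficients, that have the same $P_{2r}$ and opposite signs of $E[\beta_r]$. Both satisfy Assumption 2($r$) and the nonsingularity condition of Corollary 1(i). For $r=1$ both also satisfy (3.1).*

*(ii) There are two structures with the same $P_{2r+1}$ and different distributions of $(X,V)$, one of which satisfies Assumption 2($r$).*

For $r=1$ the two average treatment effects in part (i) are $1/9$ and $-1/9$. Two observations per instrument value are enough for a leave-one-out estimator of a constant effect. They do not determine the sign of an average effect. Part (i) also shows that no fixed group size works across polynomial models of all degrees on the basis of conditional nonsingularity alone.

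Theorem 1 does not operate by recovering the distribution of the first stage.

**Theorem 6.** *For every kernel $\kappa$ and every $T$, there are mutually singular distributions $\Pi$ and $\tilde\Pi$, on smooth strictly increasing CDFs on $[0,1]$, such that $P_T(\Pi,\kappa)=P_T(\tilde\Pi,\kappa)$.*

This applies in particular to the kernels of Examples 1 and 2. For these, Theorem 1 identifies the distribution of $(Y,X,V)$, while the data are compatible with two populations that have no first stage in common. This is why identification results for mixtures cannot deliver Theorem 1.

## 6. Testability

Completeness conditions usually have to be taken on trust. Here four observations give an observable criterion, together with an error bound that is valid whether or not the condition holds.

Fix $x$ and bounded functions $a_0=1,a_1,\dots,a_k$ of $W$. Define $\delta_j\ge0$ by
$$\delta_j^2=E\Big[\{a_j(W_1)-a_{j-1}(W_1)1(X_3\le x)\}\{a_j(W_2)-a_{j-1}(W_2)1(X_4\le x)\}\Big].$$

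**Theorem 7.** *In every structure,*
$$E\Big[\{E[a_k(W)\mid F]-F(x)^k\}^2\Big]^{1/2}\le\delta_1+\dots+\delta_k .$$
*Assumption 2(1) holds if and only if, for every $x$ and $k$, the infimum of the right side over $a_1,\dots,a_k$ is zero.*

Thus $P_4$ determines whether Assumption 2(1) holds. This is a statement about the population, and it does not provide a test with uniform power (cf. Canay, Santos and Shaikh, 2013). The bound can be used without such a test. For any choice of the $a_j$, the observable moment $E[b(W_1)a_k(W_2)]$ lies within $E[b(W)^2]^{1/2}\sum_j\delta_j$ of $E[b(W)F(x)^k]$.

## 7. Estimation

We take $r=1$ and $T=3$, and estimate the moments $E[b(W)V^k]$ for every $k$. The method applies Tikhonov regularization, as in Darolles, Fan, Florens and Renault (2011), to each step of the recursion in Section 3.

Let $R(w)=(R_1(w),R_2(w),\dots)'$ be a sequence of known functions, and let $F_X$ be the marginal distribution of $X$.

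**Assumption 3.** (i) The treatment is continuous, and with probability one $F$ has a density $\ell(x,F)$ with respect to $F_X$. (ii) $R_1=1$, $\sum_jR_j(w)^2\le2$ for all $w$, and the $R_j$ span a dense subspace of the square integrable functions of $W$.

Suitably scaled monomials in bounded, strictly increasing transformations of the coordinates of $W$ satisfy (ii). For $x\in(-\infty,\infty]$ define the operators on square summable sequences
$$\hat G_x=\frac1N\sum_{i=1}^NR(W_{i1})R(W_{i2})'\,1(X_{i3}\le x),\qquad \hat G=\hat G_\infty .$$
With $c_0=(1,0,0,\dots)'$ and $\lambda>0$, set
$$\hat c_k(x)=\{(\hat G+\lambda I)^{-1}\hat G_x\}^kc_0,\qquad
\hat\gamma_k(b)=\frac1N\sum_{i=1}^Nb(W_{i1})\,\hat c_k(X_{i1})'R(W_{i2}).$$
We set $\hat\gamma_k(b)=0$ if the inverse does not exist. The quantity $\hat c_k(X_{i1})'R(W_{i2})$ stands in for the unobserved $V_{i1}^k$. Only inner products of the vectors $R(W_{it})$ enter, so the computation is finite-dimensional.

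To describe the bias, let $Dc=c'E[R(W)\mid F]$, a map into $L^2(\Pi)$. Put $Q_\lambda=D(D^*D+\lambda I)^{-1}D^*$ and
$$\alpha_k(\lambda)=\sum_{j=1}^k\Big\{\int\|(I-Q_\lambda)F(x)^j\|_{L^2(\Pi)}^2\,dF_X(x)\Big\}^{1/2}.$$

**Theorem 8.** *Suppose that Assumptions 2(1) and 3 hold and that $E[b(W)^2\{1+\ell(X,F)\}]<\infty$. If $\lambda\to0$ and $N\lambda^3\to\infty$, then for each $k$ we have $\alpha_k(\lambda)\to0$ and*
$$\hat\gamma_k(b)-E[b(W)V^k]=O_p\big(\alpha_k(\lambda)+(N\lambda^3)^{-1/2}\big).$$

In model (2.1), NS propose a series regression of $Y$ on $p(X)$ interacted with functions of $V$. With regressors $p(X)\otimes(1,V,\dots,V^{K-1})'$, every entry of the normal equations has the form $E[b(W)V^k]$. Replace each entry by its estimate, and let $\hat q^K(v)$ be the resulting vector of polynomials.

**Corollary 2.** *Suppose that model (2.1) holds with $E\|q_0(V)\|^2<\infty$, and that the eigenvalues of $E[p(X)p(X)'\mid V]$ are bounded and bounded away from zero. Suppose that the conditions of Theorem 8 hold for each entry $b$ of $p(X)p(X)'$ and $p(X)Y$. Then there is a sequence $K_N\to\infty$ such that $p(x)'\int_0^1\hat q^{K_N}(v)\,dv$ converges in probability to $\mu(x)$ for every $x$.*

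The admissible growth of $K_N$ depends on the bias $\alpha_k$. We do not claim that the rate in Theorem 8 is optimal.

## 8. Conclusion

Rich heterogeneity requires many instrument values, and many values often come with few observations each. Under relative completeness, this scarcity has no cost for identification once there are three observations per value. Treatment effects are recovered without estimating the first stage or the control variable, and four observations reveal whether the condition holds. The analysis relies on independence of the disturbances within a group. Optimal rates, inference, and continuous covariates that shift the first stage remain open.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

For a bounded Borel function $\psi$ on $\mathbb R\times(0,1)$, define
$$(L\psi)(F)=\int_0^1\psi(F^{-1}(v),v)\,dv=E[\psi(X,V)\mid F].$$
This function of $F$ is the same in every structure. For a bounded Borel function $a$ of $r$ observations, define $Ca=E[a(W_1,\dots,W_r)\mid F]$. Let $H$ be the closure in $L^2(\Pi)$ of the linear space of all $Ca$. Tildes denote the corresponding objects under $\tilde S$.

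We use the functional monotone class theorem in the following form. Suppose that a linear space of bounded Borel functions on $\mathbb R\times(0,1)$ is closed under bounded pointwise limits and contains
$$\psi_{x,k}(u,v)=k\,1(u\le x)v^{k-1},\qquad x\in(-\infty,\infty],\ k\ge1.$$
Then it contains all bounded Borel functions. Indeed, the functions $\psi_{x,k}/k$ include the constant one, are closed under multiplication, and generate the Borel sets.

By (3.2), $L\psi_{x,k}=F(x)^k$. By dominated convergence, bounded pointwise convergence of $\psi$ implies convergence of $L\psi$ in both $L^2(\Pi)$ and $L^2(\tilde\Pi)$.

**Lemma 1.** *The following are equivalent: (i) Assumption 2($r$); (ii) $L\psi\in H$ for all bounded Borel $\psi$; (iii) $F(x)^k\in H$ for all $x$ and $k\ge0$.*

*Proof.* A function $\xi\in L^2(\Pi)$ is orthogonal to $H$ if and only if $E[\xi\mid W_1,\dots,W_r]=0$. It is orthogonal to every $L\psi$ if and only if $E[\xi\mid X,V]=0$. Thus (i) says that every $L\psi$ lies in $(H^\perp)^\perp=H$, which is (ii). Statement (ii) implies (iii) by taking $\psi=\psi_{x,k}$. The converse follows from the monotone class theorem. ∎

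The proof of the theorem has four steps.

*Step 1: an isometry.* Units are independent given $F$, so
$$\langle Ca,Cb\rangle_\Pi=E[a(W_1,\dots,W_r)\,b(W_{r+1},\dots,W_{2r})].$$
The right side is the same under $S$ and $\tilde S$. Hence $Ca\mapsto\tilde Ca$ is well defined and extends to a unitary map $U:H\to\tilde H$, with $U1=1$.

Multiplying the integrand by $1(X_{2r+1}\le x)$ shows that $\langle F(x)Ca,Cb\rangle_\Pi$ is determined by $P_{2r+1}$. Multiplication by $F(x)$ is bounded, so by continuity
$$\langle F(x)u,w\rangle_\Pi=\langle F(x)Uu,Uw\rangle_{\tilde\Pi},\qquad u,w\in H. \tag{A.1}$$
In case (b) we can also multiply by $1(X_{2r+2}\le x)$, which gives
$$\|F(x)u\|_\Pi=\|F(x)Uu\|_{\tilde\Pi},\qquad u\in H. \tag{A.2}$$

*Step 2: powers of the first stage.* By Lemma 1, $F(x)^k\in H$ for all $k$. We show by induction that $F(x)^k\in\tilde H$ and $U[F(x)^k]=F(x)^k$. This holds for $k=0$. Suppose that it holds for $k$. By (A.1) with $u=F(x)^k$, for every $w\in H$,
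$$\langle U[F(x)^{k+1}],Uw\rangle_{\tilde\Pi}=\langle F(x)^{k+1},w\rangle_\Pi=\langle F(x)^{k+1},Uw\rangle_{\tilde\Pi}.$$
Since $U$ maps onto $\tilde H$, the element $U[F(x)^{k+1}]$ is the orthogonal projection of $F(x)^{k+1}$ onto $\tilde H$ in $L^2(\tilde\Pi)$.

In case (a), $F(x)^{k+1}\in\tilde H$ by Lemma 1 applied to $\tilde S$, so it equals its projection. In case (b), equation (A.2) gives
$$\|U[F(x)^{k+1}]\|_{\tilde\Pi}=\|F(x)^{k+1}\|_\Pi=\|F(x)^{k+1}\|_{\tilde\Pi}.$$
A vector with the same norm as its projection equals that projection. This completes the induction. (The argument in case (b) is analogous to the flat extension argument for moment matrices in Curto and Fialkow, 1996.)

*Step 3: functions of the treatment and the control.* Consider the bounded Borel $\psi$ for which $L\psi\in H$ and $U[L\psi]=L\psi$. They form a linear space that is closed under bounded pointwise limits. By Step 2 this space contains every $\psi_{x,k}$. Therefore
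$$U[L\psi]=L\psi\qquad\text{for all bounded Borel }\psi. \tag{A.3}$$
Taking inner products with the constant one gives $E_\Pi[L\psi]=E_{\tilde\Pi}[L\psi]$. This proves (i).

*Step 4: the outcome kernel.* For a bounded Borel function $a$ of one observation, let
$$m_a(x,v)=\int a(y,x)\,\kappa(dy\mid x,v),$$
and define $\tilde m_a$ in the same way from $\tilde\kappa$. Regarding $a$ as a function of the first of $r$ observations, we have $Ca=Lm_a$ and $\tilde Ca=L\tilde m_a$. By the definition of $U$,
$$U[Lm_a]=L\tilde m_a .$$
By (A.3), the left side equals $Lm_a$ in $L^2(\tilde\Pi)$. So $Lm_a=L\tilde m_a$ almost surely under $\tilde\Pi$. Also by (A.3), the right side equals $U[L\tilde m_a]$. Since $U$ is injective, $Lm_a=L\tilde m_a$ almost surely under $\Pi$. Letting $a$ range over indicators of rectangles with rational corners proves (ii).

For (iii), we have $V=F(X)$ under $\Pi$. By (ii), $(Y,X,F)$, and hence $(Y,X,V)$, has the same distribution under $(\Pi,\kappa)$ and $(\Pi,\tilde\kappa)$. The structures $(\Pi,\tilde\kappa)$ and $(\tilde\Pi,\tilde\kappa)$ have the same distribution of $(X,V)$, by (i), and the same distribution of $Y$ given $(X,V)$. This proves (iii). ∎

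### A.2. Proof of Corollary 1

By Theorem 1(ii), every kernel in the identified set is equivalent to $\kappa$ under $\Pi$. Conversely, let $\tilde\kappa$ be such a kernel. Then $(\Pi,\tilde\kappa)$ and $S$ imply the same distribution of $(F,W_1,\dots,W_T)$ for every $T$, and the same distribution of $(F,X,V)$. So $(\Pi,\tilde\kappa)$ is observationally equivalent to $S$ and satisfies Assumption 2($r$).

With a continuous treatment, Theorem 1(iii) gives $\tilde\kappa(\cdot\mid X,V)=\kappa(\cdot\mid X,V)$ almost surely, so the CRFs agree almost surely. The rest follows NS and Imbens and Newey (2009).

In model (2.1), $p(X)'\{\tilde q_0(V)-q_0(V)\}=0$. Multiplying by $p(X)$ and conditioning on $V$ gives $\tilde q_0(V)=q_0(V)$.

In model (2.2), $\tilde p_0(X)-p_0(X)$ lies in the null space of $E[q(V)q(V)'\mid X]$. It is therefore orthogonal to the range of that matrix, which contains $E[q(V)]$.

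Under full support, for almost every $x$ the kernels agree at almost every $v\in(0,1)$. Integrating over $v$ gives the same distribution of $g(x,\varepsilon)$. ∎

### A.3. Proof of Theorem 2

Let $f$ and $\tilde f$ be the densities of $V$ in the two structures. Define
$$(L\psi)(F)=\int_{(0,1)^d}\psi\big(F_1^{-1}(v_1),\dots,F_d^{-1}(v_d),v\big)\,dv,$$
so that $E[\psi(X,V)\mid F]=L(f\psi)$. Call $\psi$ *dominated* if $|\psi(x,v)|\le B(v)$ for a finite integrable $B$.

As in Lemma 1, Assumption 2($r$) gives $L(f\psi)\in H$ for all bounded $\psi$. For dominated $\psi$, the function $\psi_n=\psi\,1(B\le nf)$ is $f$ times a bounded function. Moreover $|L\psi-L\psi_n|\le\int B\,1(B>nf)\,dv\to0$, uniformly in $F$. Hence $L\psi\in H$ for all dominated $\psi$.

In particular $H$ contains each monomial $\prod_jF_j(x_j)^{k_j}$. This monomial is $L$ applied to the product of the functions $\psi_{x_j,k_j}$ of the separate coordinates, omitting those with $k_j=0$. In case (a) the same is true of $\tilde H$.

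Step 1 above applies with $F_j(x_j)$ in place of $F(x)$, using the $j$th component of the additional observations. Step 2, by induction on the total degree, shows that $U$ maps each monomial to itself. The monotone class theorem gives (A.3) for bounded $\psi$, and truncation extends it to dominated $\psi$.

Now $Ca=L(fm_a)$ and $\tilde Ca=L(\tilde f\tilde m_a)$, with both arguments dominated. Step 4 shows that these agree almost surely under $\Pi$. Since $V_{(j)}=F_j(X_{(j)})$, the distribution of $(Y,X,V)$ is the same under $S$ and $(\Pi,\tilde f,\tilde\kappa)$. Finally, for bounded $a$ and $\phi$, equation (A.3) gives
$$E_\Pi[L(\tilde f\tilde m_a\phi)]=E_{\tilde\Pi}[L(\tilde f\tilde m_a\phi)].$$
The two sides are the values of $E[a(W)\phi(V)]$ under $(\Pi,\tilde f,\tilde\kappa)$ and under $\tilde S$. ∎

### A.4. Proof of Theorem 3

Let $E[\xi(F)\mid W_1,\dots,W_r]=0$, and put $\psi(X,V)=E[\xi(F)\mid X,V]$. For bounded $a$ and $0\le k\le r-1$,
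$$0=E\Big[\xi(F)\,a(W_1)\prod_{t=2}^{k+1}1(X_t\le X_1)\Big]=E[\xi(F)a(W)V^k]=E[\psi(X,V)V^km_a(X,V)].$$
Continuity of the treatment is used only for $k\ge1$.

Take $a$ to be a bounded function of $X$ times the indicator of a rational rectangle in $Y$. It follows that, for almost every $x$, the finite signed measure
$$\sigma(du)=E[\psi(X,V)V^k\,1(\nu(X,V)\in du)\mid X=x]$$
satisfies $\int\Gamma(\cdot\mid x,u)\sigma(du)=0$. By (a), $\sigma=0$. Hence $E[\psi(X,V)V^k\mid X,\nu(X,V)]=0$ for $k=0,\dots,r-1$.

By (b), given $X$ and $\nu(X,V)$ the variable $V$ has at most $r$ support points. A Vandermonde matrix with distinct nodes is nonsingular, so $\psi(X,V)=0$. ∎

### A.5. Proof of Theorem 4

Theorem 1 shows that (a) implies (b) with $T=2r+2$. Clearly (b) implies (c).

Suppose that (c) holds. Take $\Pi$ on $\mathcal F$ and a nonzero $\xi\in L^2(\Pi)$ with $E[\xi\mid W_1,\dots,W_T]=0$. Its positive and negative parts $\xi^+$ and $\xi^-$ have the same positive mean. Define probability measures on $\mathcal F$ by $d\Pi^\pm=\xi^\pm d\Pi/E[\xi^+]$.

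Since $E[\xi\,a(W_1,\dots,W_T)]=0$ for every bounded $a$, we have $P_T(\Pi^+,\kappa)=P_T(\Pi^-,\kappa)$. By (c), the two distributions of $(X,V)$ coincide. So $E[\xi\,\psi(X,V)]=0$ for every bounded $\psi$, which is $E[\xi\mid X,V]=0$. This gives (a) with $r=T$. ∎

### A.6. Proof of Theorem 5

*A family of group distributions.* For $|\theta|\le1/3$, let $Y=(X-\tfrac12)^{r+1}+e$, where $(X,e)$ has the positive density
$$\tfrac12\big\{1+\theta(2x-1)+\theta x^r(1-x)^r(2|e|-1)\big\}\quad\text{on }(0,1)\times(-1,1).$$
The resulting distribution of $W$ is affine in $\theta$. The treatment has CDF $F_\theta(x)=x-\theta x(1-x)$, density between $2/3$ and $4/3$, and mean $1/2+\theta/6$. Given $X=x$, the variable $e$ has the symmetric density $\frac12\{1+\tau_\theta(x)(2|e|-1)\}$, where
$$\tau_\theta(x)=\frac{\theta x^r(1-x)^r}{1+\theta(2x-1)},\qquad |\tau_\theta(x)|\le\tfrac12x^r(1-x)^r .$$

*Structures that generate it.* Fix a finite set $\Theta\subset[-1/3,1/3]$ and write $h_\theta=F_\theta^{-1}(V)$. For distinct $\theta,\theta'\in\Theta$,
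$$|\theta-\theta'|\,h_\theta(1-h_\theta)=|F_{\theta'}(h_\theta)-F_{\theta'}(h_{\theta'})|\le\tfrac43|h_\theta-h_{\theta'}|. \tag{A.4}$$
In particular the $h_\theta$ are distinct.

Let $\zeta$ be uniform on $(0,1)$ and independent of $V$. Let $e_\theta$ be the $\zeta$-quantile of the density of $e$ with parameter $\tau_\theta(h_\theta)$. Integrating that density gives
$$2\zeta-1-e_\theta=\tau_\theta(h_\theta)\int_{-1}^{e_\theta}(2|s|-1)\,ds,$$
and therefore
$$|e_\theta-(2\zeta-1)|\le h_\theta^r(1-h_\theta)^r. \tag{A.5}$$

Put $\varepsilon=(V,\zeta)$. Let $g(\cdot,\varepsilon)$ be the polynomial of degree less than $|\Theta|$ that equals $(h_\theta-\frac12)^{r+1}+e_\theta$ at $h_\theta$ for each $\theta\in\Theta$. A group with first stage $F_\theta$ then has the distribution described above. For any distribution of $\theta$ with support $\Theta$ we obtain a structure, and its $P_T$ depends only on the first $T$ moments of $\theta$.

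*Properties when $|\Theta|=r+1$.* By Lagrange interpolation,
$$g(x,\varepsilon)=(x-\tfrac12)^{r+1}-\prod_{\theta}(x-h_\theta)+(2\zeta-1)+\sum_\theta\{e_\theta-(2\zeta-1)\}\prod_{\theta'\ne\theta}\frac{x-h_{\theta'}}{h_\theta-h_{\theta'}} .$$
The coefficients are bounded, by (A.4) and (A.5). The last two terms have mean zero given $V$. The mean coefficient on $x^r$ is therefore
$$E[\beta_r]=\sum_{\theta\in\Theta}\big(E[h_\theta]-\tfrac12\big)=\tfrac16\sum_{\theta\in\Theta}\theta. \tag{A.6}$$

Given $V$, the treatment takes $r+1$ distinct values, so conditional nonsingularity holds. If $E[\xi\mid W_1,\dots,W_r]=0$, then $E[\xi F(1/2)^k]=0$ for $k=0,\dots,r$. The $r+1$ values $F_\theta(1/2)$ are distinct, so $\xi=0$ and Assumption 2($r$) holds.

For $r=1$, the control takes two values given $X=x$. The corresponding distributions of $Y$ differ, because $\tau_\theta(x)$ is strictly increasing in $\theta$. Two distinct probability measures are linearly independent, so (3.1) holds.

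*Matching moments.* We use a device familiar from binomial mixtures (cf. Teicher, 1963; Vandermeulen and Scott, 2019). Let $\theta_j=(2j-n)/(3n)$ for $j=0,\dots,n$. Put mass $2^{1-n}\binom nj$ on $\theta_j$, for even $j$ in one structure and for odd $j$ in the other. The $n$th finite difference of a polynomial of degree less than $n$ vanishes. So the two distributions of $\theta$ share their first $n-1$ moments, and the two structures have the same $P_{n-1}$.

For (i), take $n=2r+1$. Both supports have $r+1$ points, and (A.6) gives $E[\beta_r]=\mp(r+1)/\{18(2r+1)\}$.

For (ii), take $n=2r+2$. The odd support has $r+1$ points, so that structure satisfies Assumption 2($r$). The two distributions of $(X,V)$ are carried by disjoint sets of curves $v=F_\theta(x)$, $0<x<1$, so they differ. ∎

### A.7. Proof of Theorem 6

Divide $[0,1]$ into $T+1$ intervals. Let $b_j$ be a nonzero smooth function supported in the interior of the $j$th interval, with $|b_j'|\le1/2$. For $s\in\{-1,1\}^{T+1}$, put $F_s(x)=x+\sum_js_jb_j(x)$.

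Given $F_s$, the distribution of $W$ is $\kappa(dy\mid x,F_s(x))F_s'(x)\,dx$. Its restriction to the $j$th interval depends on $s$ only through $s_j$. The distribution of $T$ observations is therefore a sum of terms, each depending on at most $T$ of the signs.

Let $\Pi$ be uniform on $\{F_s:\prod_js_j=1\}$ and $\tilde\Pi$ uniform on $\{F_s:\prod_js_j=-1\}$. These sets are disjoint. Under both distributions any $T$ signs are independent and uniform, so $P_T$ is the same. ∎

### A.8. Proof of Theorem 7

Use the notation of Section A.1 with $r=1$. Conditional independence of the pairs $(W_1,W_3)$ and $(W_2,W_4)$ gives $\delta_j=\|Ca_j-F(x)Ca_{j-1}\|_\Pi$. Since $0\le F(x)\le1$,
$$\|Ca_j-F(x)^j\|_\Pi\le\delta_j+\|Ca_{j-1}-F(x)^{j-1}\|_\Pi .$$
Iterating this inequality proves the bound.

If the infimum is always zero, then $F(x)^k\in H$ for all $x$ and $k$, and Lemma 1 gives Assumption 2(1). Conversely, under that assumption we can choose $a_j$ with $\|Ca_j-F(x)^j\|_\Pi\le\eta$, for any $\eta>0$. Then $\delta_j\le2\eta$ for each $j$. ∎

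### A.9. Proof of Theorem 8

Let $M_x$ denote multiplication by $F(x)$ on $L^2(\Pi)$. Then
$$G=E[\hat G]=D^*D,\qquad G_x=E[\hat G_x]=D^*M_xD,\qquad 0\le G_x\le G .$$
Define $c_k(x)=\{(G+\lambda I)^{-1}G_x\}^kc_0$, and let $\bar\gamma_k(b)$ be $\hat\gamma_k(b)$ with $c_k$ in place of $\hat c_k$. We may assume that $\lambda\le1$ and $k\ge1$.

*Bias.* By Assumption 3(ii), the closure of the range of $D$ is $H$. By the spectral theorem, $Q_\lambda=DD^*(DD^*+\lambda I)^{-1}$ satisfies $0\le Q_\lambda\le I$ and converges strongly to the projection onto $H$. Lemma 1 and dominated convergence then give $\alpha_k(\lambda)\to0$.

Since $Dc_0=1$, we have $Dc_k(x)=(Q_\lambda M_x)^k1$. The error $d_k(x,\cdot)=Dc_k(x)-F(x)^k$ satisfies
$$d_k=Q_\lambda M_xd_{k-1}-(I-Q_\lambda)F(x)^k,\qquad d_0=0.$$
By Minkowski's inequality, $\int\|d_k(x,\cdot)\|_\Pi^2\,dF_X(x)\le\alpha_k(\lambda)^2$.

Conditioning on $(W_1,F)$ and using $V=F(X)$ gives $E[\bar\gamma_k(b)]-E[b(W)V^k]=E[b(W)d_k(X,F)]$. By the Cauchy–Schwarz inequality, the absolute value of this is at most
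$$E[b^2\ell]^{1/2}\,E[d_k^2/\ell]^{1/2}\le E[b^2\ell]^{1/2}\,\alpha_k(\lambda).$$

*Variance.* Put $B=(G+\lambda I)^{1/2}$ and $A_x=B^{-1}G_xB^{-1}$. Then $\|A_x\|\le1$, $\|B^{-1}\|\le\lambda^{-1/2}$ and $\|Bc_0\|^2=1+\lambda\le2$. Since $c_k(x)=B^{-1}A_x^kBc_0$, we have $\|c_k(x)\|^2\le2/\lambda$. Hence $\operatorname{Var}(\bar\gamma_k(b))\le4E[b^2]/(N\lambda)$.

*Estimation of the operators.* Let $\Delta=\sup_x\|\hat G_x-G_x\|$. Each $R(W_{i1})R(W_{i2})'$ has Hilbert–Schmidt norm at most 2. Symmetrize with independent random signs, condition on the data, and order the groups by $X_{i3}$. The supremum over $x$ becomes a maximum over the partial sums of a Hilbert space valued martingale. Doob's inequality gives $E[\Delta]\le8N^{-1/2}$.

Put $\mathcal E_x=B^{-1}(\hat G_x-G_x)B^{-1}$, so that $\|\mathcal E_x\|\le\Delta/\lambda$. With probability approaching one, $4k\Delta/\lambda\le1$. On that event $\hat G+\lambda I=B(I+\mathcal E_\infty)B$ is invertible, and
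$$\hat c_k(x)=B^{-1}\hat A_x^kBc_0,\qquad \hat A_x=(I+\mathcal E_\infty)^{-1}(A_x+\mathcal E_x).$$
We have $\hat A_x-A_x=(I+\mathcal E_\infty)^{-1}(\mathcal E_x-\mathcal E_\infty A_x)$, which has norm at most $4\Delta/\lambda$. It follows that
$$\|\hat A_x^k-A_x^k\|\le(1+4\Delta/\lambda)^k-1\le8k\Delta/\lambda .$$
Therefore $\sup_x\|\hat c_k(x)-c_k(x)\|\le8\sqrt2\,k\Delta\lambda^{-3/2}$, and
$$|\hat\gamma_k(b)-\bar\gamma_k(b)|\le16k\Delta\lambda^{-3/2}\,\frac1N\sum_{i=1}^N|b(W_{i1})|=O_p\big((N\lambda^3)^{-1/2}\big).$$
Combining the three bounds proves the theorem. ∎

### A.10. Proof of Corollary 2

Let the eigenvalues of $E[p(X)p(X)'\mid V]$ lie in $[\underline\omega,\overline\omega]$, with $\underline\omega>0$. For fixed $K$ the population normal equations are then nonsingular. Call their solution $q^K$. By Theorem 8, the coefficients of $\hat q^K$ converge in probability to those of $q^K$.

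Among vectors $q$ of polynomials of degree less than $K$, the vector $q^K$ minimizes $E[\{p(X)'(q(V)-q_0(V))\}^2]$. Hence
$$\underline\omega\,E\|q^K(V)-q_0(V)\|^2\le\overline\omega\,\min_qE\|q(V)-q_0(V)\|^2 .$$
The right side tends to zero as $K\to\infty$, because polynomials are dense in $L^2(0,1)$. So $\int_0^1q^K(v)\,dv\to E[q_0(V)]$.

A diagonal argument gives $K_N\to\infty$ with $\int_0^1\hat q^{K_N}(v)\,dv\to E[q_0(V)]$ in probability. Since $\mu(x)=p(x)'E[q_0(V)]$, the result follows. ∎
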